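# SHARP CONVERGENCE CONDITIONS FOR A VISCOSITY METHOD WITH NONEXPANSIVE AND RELAXED COCOERCIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Qing's viscosity method for finding a fixed point of a nonexpansive mapping $S$ that also solves a generalized variational inequality in a Hilbert space, assuming that such a point exists. Let $\delta$ be the weight of $S$ and let $\beta$ be the weight of the current iterate. If the forward mapping is $\kappa$-strictly pseudocontractive and $\beta,\delta$ are constant, the method converges strongly for all data if and only if $\kappa(1+\delta)\le1$ and $(1-\beta)(1-\kappa\delta)<1-\kappa$. The convergence theorem also allows variable weights and contains Qing's theorem as a case of $\kappa=0$. For relaxed cocoercive Lipschitz mappings with nondegenerate constants and fixed $\delta$, we find the exact condition on the constants under which sufficient under-relaxation gives convergence.

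**Keywords.** Relaxed cocoercive mapping; Strict pseudocontraction; Variational inequality; Nonexpansive mapping; Viscosity approximation.

## 1. Introduction and preliminaries

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. Given $T_1,T_2:C\to H$ and $\lambda>0$, the generalized variational inequality asks for $u\in C$ with
$$\langle u-T_1u+\lambda T_2u,\,v-u\rangle\ge0,\quad\forall v\in C.\tag{1.1}$$
We always write $T=T_1-\lambda T_2$. The solution set $VI(T_1,T_2)$ is the fixed point set of $P_CT$. The choice $T_1=I$ gives the classical problem
$$\langle T_2u,v-u\rangle\ge0,\quad\forall v\in C,\tag{1.2}$$
whose solution set is denoted by $VI(C,T_2)$.

A mapping $A:C\to H$ is *$\nu$-inverse-strongly monotone*, where $\nu>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
It is *relaxed $(\eta,\rho)$-cocoercive*, where $\eta,\rho>0$, if
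$$\langle Ax-Ay,x-y\rangle\ge-\eta\|Ax-Ay\|^2+\rho\|x-y\|^2,\quad\forall x,y\in C.$$
If such an $A$ is $\mu$-Lipschitz, the right side is at least $(\rho-\eta\mu^2)\|x-y\|^2$; see Saeidi [1]. The mapping $T$ is *$\kappa$-strictly pseudocontractive*, where $0\le\kappa<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C.$$
Equivalently, $I-T$ is $\frac{1-\kappa}2$-inverse-strongly monotone. The case $\kappa=0$ is that of *nonexpansive* mappings.

Let $S:C\to C$ be nonexpansive with fixed point set $F(S)$, and put $\Omega=F(S)\cap VI(T_1,T_2)$. Let $f:C\to C$ be a contraction with constant $\alpha\in[0,1)$. Qing [2] studied the following version of Moudafi's viscosity method [3]:
$$x_1\in C,\qquad y_n=\delta_nSx_n+(1-\delta_n)P_CTx_n,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n.\tag{1.3}$$
All coefficients lie in $(0,1)$, and $\alpha_n+\beta_n+\gamma_n=1$. Theorem 2.1 of [2] gives strong convergence when $\Omega\ne\emptyset$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\{\beta_n\}$ stays away from $0$ and $1$, $\delta_n\to\delta\in(0,1)$, and each $T_i$ is relaxed $(\eta_i,\rho_i)$-cocoercive and $\mu_i$-Lipschitz with
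$$\sqrt{1-2m_1+\mu_1^2}+\sqrt{1-2\lambda m_2+\lambda^2\mu_2^2}\le1,\qquad m_i:=\rho_i-\eta_i\mu_i^2.\tag{1.4}$$
The role of (1.4) is to make $T$ nonexpansive.

For (1.2) with a $\nu$-inverse-strongly monotone $T_2$, the corresponding restriction is $\lambda\le2\nu$. The common solution theorems in [4–6] work within this range. The widest range known to us for such operators is $\lambda<4\nu$, obtained for under-relaxed splitting methods in [7–9]. It corresponds to $\kappa<1/2$. More precisely, put $k=\kappa/(1-\kappa)$. The calculus of Bartz, Dao and Phan [8, Propositions 2.2, 2.4 and 2.5] shows that $(1-\gamma)I+\gamma(\delta S+(1-\delta)P_CT)$ is averaged if
$$k<1,\qquad\gamma\Big(\delta+\frac{1-\delta}{1-k}\Big)<1.\tag{1.5}$$

We show that, for constant $\beta$ and $\delta$ and with $\gamma=1-\beta$, the exact region of convergence of (1.3) over all $\kappa$-strict pseudocontractions is
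$$k\delta\le1,\qquad\gamma\big(1+k(1-\delta)\big)<1.$$
This is strictly larger than (1.5) for every $k>0$. For (1.2), the bound $\lambda<4\nu$ becomes $\lambda\le2\nu(1+1/\delta)$. For relaxed cocoercive Lipschitz mappings and small $\gamma_n$, we replace (1.4) by a sufficient condition that is also necessary when $|m_2|<\mu_2$.

In these ranges a step of the method can increase the distance to a solution, even without the viscosity term, so we add correction terms to the squared distance. Several ingredients are borrowed. The function $\psi$ in Lemma 1.4 is closely related to Fukushima's regularized gap function [10]. Adding a gap function to a squared distance is a known device for continuous-time projection dynamics without $S$; see Xia [11]. We found the correction terms by the multiplier method of [12, 13]. Testing operator classes by complex numbers follows the viewpoint of [14].

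**Lemma 1.1.** [15] *The set $F(S)$ is closed and convex. If $x_n\in C$, $x_n\rightharpoonup q$ and $x_n-Sx_n\to0$, then $q\in F(S)$.*

**Lemma 1.2.** [16] *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_n\zeta_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup\zeta_n\le0$. Then $a_n\to0$.*

**Lemma 1.3.** *Let $A=I-T$ be monotone and Lipschitz. Then $VI(T_1,T_2)$ is closed and convex. If $x_n\in C$, $x_n\rightharpoonup q$ and $x_n-P_CTx_n\to0$, then $q\in VI(T_1,T_2)$.*

*Proof.* We use Minty's argument. A point $q\in C$ solves (1.1) if and only if $\langle Ay,y-q\rangle\ge0$ for all $y\in C$. One direction is monotonicity, and the other follows by letting $y$ tend to $q$ along a segment. This gives the first claim.

For the second, put $z_n=P_CTx_n$. For $y\in C$ we have $\langle Ax_n+z_n-x_n,y-z_n\rangle\ge0$. Hence $\langle Ay,y-q\rangle\ge\liminf\langle Ax_n,y-x_n\rangle\ge0$. ∎

**Lemma 1.4.** *Suppose that $0\in C$ and $P_CT0=0$. For $x\in C$, put*
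$$v=Tx-T0,\quad z=P_CTx,\quad b=v-z,\quad\psi=\tfrac12\operatorname{dist}(Tx,C)^2-\tfrac12\|T0\|^2-\langle T0,v\rangle,$$
*regarded as functions of $x$. Then, for all $x,x'\in C$,*
$$\psi(x')-\psi(x)\ge\langle b(x),v(x')-v(x)\rangle,\tag{1.6}$$
$$\langle b,z\rangle\ge0,\qquad0\le\psi\le\tfrac12\|v\|^2,\qquad\psi\le\langle b,z\rangle+\|b\|^2.\tag{1.7}$$

*Proof.* The convex function $\frac12\operatorname{dist}(\cdot,C)^2$ has gradient $Tx-z=T0+b$ at $Tx$. This gives (1.6). Applying (1.6) to the pairs $(0,x)$ and $(x,0)$ gives $0\le\psi\le\langle b,v\rangle=\langle b,z\rangle+\|b\|^2$. Since $\operatorname{dist}(Tx,C)\le\|T0+v\|$, we have $\psi\le\frac12\|v\|^2$. Finally, $\langle v,z\rangle\ge\|z\|^2$ because $P_C$ is firmly nonexpansive. ∎

Any given $p\in\Omega$ can be moved to the origin by replacing $C$ with $C-p$ and each $U\in\{T,S,f\}$ with $U(\cdot+p)-p$. This preserves (1.3).

## 2. Main results

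**Theorem 2.1.** *Let $T=T_1-\lambda T_2:C\to H$ be $\kappa$-strictly pseudocontractive, and put $k=\kappa/(1-\kappa)$. Let $S:C\to C$ be nonexpansive, let $f:C\to C$ be a contraction, and assume that $\Omega\ne\emptyset$. Suppose that*

(a) *$\sum\alpha_n=\infty$ and $\alpha_n/(\gamma_n\delta_n)\to0$;*

(b) *$\limsup\delta_n<1$, and $k\delta_n\le1$ for all large $n$;*

(c) *$\limsup\gamma_n\big(1+k(1-\delta_n)\big)<1$;*

(d) *$|\delta_n-\delta_{n-1}|\le\varepsilon_n\gamma_n\delta_n(1-k\delta_n)$ for all large $n$, where $0\le\varepsilon_n\to0$.*

*Then the sequence (1.3) converges strongly to the unique $\bar x\in\Omega$ such that*
$$\langle f(\bar x)-\bar x,\bar x-x^*\rangle\ge0,\quad\forall x^*\in\Omega.\tag{2.1}$$

The hypotheses of [2, Theorem 2.1] imply (a)–(d) with $k=0$.

*Proof.* By Lemmas 1.1 and 1.3, $\Omega$ is closed and convex. The contraction $P_\Omega f$ has a unique fixed point $\bar x$, which is the unique solution of (2.1). We translate so that $\bar x=0$.

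After discarding finitely many indices, we may assume that the inequality in (d) always holds and that every pair $(\gamma,\delta)=(\gamma_n,\delta_n)$ satisfies
$$\delta\le\delta_0<1,\qquad k\delta\le1,\qquad\gamma\big(1+k(1-\delta)\big)\le s_0<1$$
with fixed $\delta_0,s_0$. Steps 1–3 concern any such pair. The letters $c$ and $K$ denote positive constants, independent of the pair and of $x$, which may change between occurrences.

Put
$$\ell=k+1,\quad D=1+k(1-\delta),\quad\sigma=\frac\delta D,\quad\tau=\frac{1-\delta}D,\quad\theta=\ell\tau,\quad\chi=1-k\delta.$$
Then $\sigma+\theta=1$, $\chi\in[0,1]$ and $D=k+\chi\in[1,\ell]$. In addition to $v,z,b,\psi$ from Lemma 1.4, define the following functions of $x\in C$:
$$u=\frac{x-v}\ell,\quad w=x-Sx,\quad e=w-u,\quad g=\theta u+\sigma w,\quad d=g+\tau b.$$
All the vector-valued functions are Lipschitz, uniformly in $\delta$, and vanish at $0$. Both $u$ and $w$ are $\frac12$-inverse-strongly monotone, hence $2$-Lipschitz. Moreover,
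$$x-z=\ell u+b,\qquad u=g-\sigma e,\qquad x-\delta Sx-(1-\delta)z=Dd.$$
Let $\Delta$ denote the increment between two points of $C$. Then
$$\langle\Delta x,\Delta g\rangle\ge\tfrac12\big(\theta\|\Delta u\|^2+\sigma\|\Delta w\|^2\big)=\tfrac12\big(\|\Delta g\|^2+\theta\sigma\|\Delta e\|^2\big).\tag{2.2}$$
We use the two functions
$$V_\delta(x)=\tfrac12\|x\|^2-\tau k\psi+\tfrac12\ell k\|g\|^2+\tfrac12k\theta\sigma\|e\|^2,$$
$$E_\delta(x)=\|d\|^2+\|e-b\|^2+\langle b,z\rangle+\chi\|b\|^2.$$

**Step 1.** We show that
$$\frac1{2\ell}\|x\|^2\le V_\delta(x)\le K\|x\|^2.\tag{2.3}$$

The upper bound follows from $\psi\ge0$. Since $2\langle x,u\rangle\ge\|u\|^2$, (1.7) gives
$$2\psi\le\|x-\ell u\|^2\le\|x\|^2+\ell k\|u\|^2.$$
Applying the Cauchy–Schwarz inequality to $u=g-\sigma e$, we get
$$\theta k\|u\|^2\le\theta k\Big(\frac1\ell+\frac\sigma\theta\Big)\big(\ell\|g\|^2+\theta\sigma\|e\|^2\big)=\frac kD\big(\ell\|g\|^2+\theta\sigma\|e\|^2\big).$$
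As $k\le D$, it follows that $2V_\delta\ge(1-\tau k)\|x\|^2$. Finally, $\tau k\le k/\ell$.

**Step 2.** Let $s=\gamma D$ and $x'=x-sd=(1-\gamma)x+\gamma(\delta Sx+(1-\delta)z)\in C$. We show that
$$V_\delta(x')\le V_\delta(x)-c\gamma\delta E_\delta(x).\tag{2.4}$$

Increments are taken from $x$ to $x'$, so $\Delta v=-sd-\ell\Delta g+\ell\sigma\Delta e$. By (1.6),
$$-\tau k\Delta\psi\le s\tau k\langle b,d\rangle+\ell k\langle\tau b,\Delta g\rangle-k\theta\sigma\langle b,\Delta e\rangle.$$
Expanding the three squares in $V_\delta$, we obtain $\Delta V_\delta\le sJ_1+J_2$, where
$$J_1=-\langle x,d\rangle+\tfrac s2\|d\|^2+\tau k\langle b,d\rangle,$$
$$J_2=\ell k\langle d,\Delta g\rangle+\tfrac12\ell k\|\Delta g\|^2+k\theta\sigma\langle e-b,\Delta e\rangle+\tfrac12k\theta\sigma\|\Delta e\|^2.$$

By (2.2), $\langle d,\Delta g\rangle\le-\frac1{2s}(\|\Delta g\|^2+\theta\sigma\|\Delta e\|^2)$. Since $s\le1$, we have $\ell/s-1\ge k/s$, and therefore
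$$J_2\le k\theta\sigma\langle e-b,\Delta e\rangle-\frac{k^2\theta\sigma}{2s}\|\Delta e\|^2.\tag{2.5}$$

To estimate $J_1$, use (2.2) for the points $0,x$, together with $x=z+\ell(g-\sigma e)+b$. This gives
$$\langle x,d\rangle\ge\tfrac12\|g\|^2+\tfrac12\theta\sigma\|e\|^2+\tau\langle b,z\rangle+\theta\langle b,g\rangle-\theta\sigma\langle b,e\rangle+\tau\|b\|^2.$$
We also have the identities
$$\tfrac12\|d\|^2+\tau k\langle b,d\rangle=\tfrac12\|g\|^2+\theta\langle b,g\rangle+\tau^2(k+\tfrac12)\|b\|^2,$$
$$\tau-\tau^2(k+\tfrac12)-\tfrac12\theta\sigma=\tfrac\tau2\big(\tau-(k-1)\sigma\big)=\frac{\tau\chi}{2D}.$$
Consequently,
$$J_1\le-\frac{1-s}2\|d\|^2-\tau\langle b,z\rangle-\frac{\tau\chi}{2D}\|b\|^2-\frac{\theta\sigma}2\|e-b\|^2.\tag{2.6}$$

Combining (2.5) and (2.6) completes a square:
$$\Delta V_\delta\le-s\Big[\frac{1-s}2\|d\|^2+\tau\langle b,z\rangle+\frac{\tau\chi}{2D}\|b\|^2+\frac{\theta\sigma}2\Big\|e-b-\frac ks\Delta e\Big\|^2\Big].$$
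Since $\|\Delta e\|\le4s\|d\|$,
$$\|e-b\|^2\le2\Big\|e-b-\frac ks\Delta e\Big\|^2+32k^2\|d\|^2.$$
Now (2.4) follows from $\gamma\le s\le s_0$, $\theta=\ell\tau\ge1-\delta_0$ and $\sigma\ge\delta/\ell$.

**Step 3.** Put $r=\|u\|+\|w\|+\|b\|$. We show that
$$\chi(r^2+\psi)\le KE_\delta,\qquad r^2\le K\big(E_\delta+\|x\|\sqrt{E_\delta}\big).\tag{2.7}$$

We have $e=(e-b)+b$, $g=d-\tau b$, $u=g-\sigma e$ and $w=u+e$. Hence $r\le K(\|d\|+\|e-b\|+\|b\|)$. Together with (1.7), this gives the first inequality.

For the second, take the inner product of $x$ with the identity
$$\tau ku+(\sigma+\tau)w=d+\tau(e-b).$$
Since $2\langle x,u\rangle\ge\|u\|^2$ and $2\langle x,w\rangle\ge\|w\|^2$, we get
$$k\|u\|^2+\|w\|^2\le K\|x\|\sqrt{E_\delta}.$$
Also $\chi\|u\|^2\le KE_\delta$ and $k+\chi\ge1$. This bounds $u$ and $w$ as required, and then $b=w-u-(e-b)$ as well.

**Step 4.** We show that $\{x_n\}$ is bounded.

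Write $W_n=V_{\delta_{n-1}}(x_n)$, $E_n=E_{\delta_n}(x_n)$ and $r_n=r(x_n)$. The numbers $\sigma,\tau,\theta$ are Lipschitz functions of $\delta$. By (d) and (2.7),
$$V_{\delta_n}(x_n)-W_n\le K|\delta_n-\delta_{n-1}|\big(r_n^2+\psi(x_n)\big)\le K\varepsilon_n\gamma_n\delta_nE_n.\tag{2.8}$$
For $x',x''\in C$, (1.6) and the Lipschitz bounds give
$$V_\delta(x'')-V_\delta(x')\le\langle x',x''-x'\rangle+Kr(x')\|x''-x'\|+K\|x''-x'\|^2.\tag{2.9}$$
Apply this with $x'=(1-\gamma_n)x_n+\gamma_ny_n$ and $x''=x_{n+1}=x'+\alpha_n(f(x_n)-x_n)$. Here $\|x'-x_n\|\le Kr_n$ and $r(x')\le Kr_n$. Furthermore,
$$\|f(x_n)-x_n\|\le K(1+\|x_n\|),\qquad\langle x_n,f(x_n)-x_n\rangle\le-(1-\alpha)\|x_n\|^2+\langle f(0),x_n\rangle.$$
From (2.4), (2.8) and (2.9) we obtain, for large $n$,
$$\begin{aligned}W_{n+1}\le{}&W_n-c\gamma_n\delta_nE_n-(1-\alpha)\alpha_n\|x_n\|^2\\&+\alpha_n\big[\langle f(0),x_n\rangle+Kr_n(1+\|x_n\|)+K\alpha_n(1+\|x_n\|)^2\big].\end{aligned}\tag{2.10}$$

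By (2.7) and Young's inequality, for each $\varepsilon>0$ there is $K_\varepsilon$ such that
$$r_n(1+\|x_n\|)\le\varepsilon(1+\|x_n\|)^2+K_\varepsilon E_n.$$
Since $\alpha_n\to0$, the bracket in (2.10) is eventually at most $\frac{1-\alpha}2\|x_n\|^2+K+KE_n$. By (a), the term $K\alpha_nE_n$ is absorbed by $-c\gamma_n\delta_nE_n$. Thus (2.3) gives
$$W_{n+1}\le(1-c\alpha_n)W_n+K\alpha_n$$
for large $n$. Hence $\{W_n\}$ is bounded, and so is $\{x_n\}$.

**Step 5.** We show that $x_n\to0$.

By boundedness, (2.3) and (2.10), there is $c'>0$ such that, for large $n$,
$$W_{n+1}\le(1-c'\alpha_n)W_n+\alpha_n\zeta_n,\qquad\zeta_n=\langle f(0),x_n\rangle+Kr_n+K\alpha_n-c\frac{\gamma_n\delta_n}{\alpha_n}E_n.$$
Suppose that $\zeta_n\ge\varepsilon>0$ along a subsequence. We may assume that $x_n\rightharpoonup q$ along it. On this subsequence $E_n\le K\alpha_n/(\gamma_n\delta_n)\to0$, so $r_n\to0$ by (2.7). Thus $x_n-Sx_n\to0$ and $x_n-P_CTx_n\to0$, and Lemmas 1.1 and 1.3 give $q\in\Omega$. But then $\varepsilon\le\langle f(0),q\rangle\le0$ by (2.1), a contradiction.

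Therefore $\limsup\zeta_n\le0$. Lemma 1.2 gives $W_n\to0$, and (2.3) gives $x_n\to0$. ∎

We next use the individual constants of $T_1$ and $T_2$. Recall that $m_i=\rho_i-\eta_i\mu_i^2$. We assume $m_i\le\mu_i$, which is automatic unless $C$ is a single point. Define
$$\Gamma_i=\{\zeta\in\mathbb C:|\zeta|=\mu_i,\ \operatorname{Re}\zeta\ge m_i\},\qquad\Theta(\delta)=\max\{\delta|\zeta|+\operatorname{Re}\zeta:\zeta\in\Gamma_1-\lambda\Gamma_2\}.$$

**Theorem 2.2.** *Let $T_i:C\to H$ be relaxed $(\eta_i,\rho_i)$-cocoercive and $\mu_i$-Lipschitz for $i=1,2$. Let $S$ and $f$ be as in Theorem 2.1, and assume that $\Omega\ne\emptyset$. Let $\delta\in(0,1)$ satisfy*
$$\Theta(\delta)<1+\delta.\tag{2.11}$$
*Then $\Omega$ is a single point. There is $\gamma^*\in(0,1)$, depending only on $\delta,\lambda,m_i,\mu_i$, such that (1.3) converges strongly to this point whenever*
$$\alpha_n\to0,\qquad\delta_n\to\delta,\qquad0<\liminf\gamma_n\le\limsup\gamma_n<\gamma^*.$$

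*Proof.* Put $h=1-\delta$.

**Step 1.** We find $k>0$ and $R\ge0$ such that $T+kI$ is $R$-Lipschitz and
$$R^2<k(1+\delta)M,\qquad M:=2+kh.\tag{2.12}$$

Consider triples $\xi,t_1,t_2$ in real Hilbert spaces with $\|\xi\|=1$, $\|t_i\|\le\mu_i$ and $\langle t_i,\xi\rangle\ge m_i$. Let $\Sigma$ be the set of the resulting pairs $(X,Y)=(\langle t,\xi\rangle,\|t\|^2)$, where $t=t_1-\lambda t_2$. The set $\Sigma$ is nonempty. It is compact, because each triple can be realized in $\mathbb R^3$. It is convex, because two triples can be combined in an orthogonal sum with factors $\sqrt a$ and $\sqrt{1-a}$, for $a\in[0,1]$.

We claim that $X+\delta\sqrt Y\le\Theta(\delta)$ on $\Sigma$. Write $X+\delta\sqrt Y=\langle t,\xi+\delta\xi'\rangle$ with $\|\xi'\|=1$. Identify a plane containing $\xi$ and $\xi'$ with $\mathbb C$, so that $\xi=1$. The projection $\zeta_i$ of $t_i$ onto this plane lies in
$$\{\zeta:|\zeta|\le\mu_i,\ \operatorname{Re}\zeta\ge m_i\}=\operatorname{conv}\Gamma_i.$$
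For $\zeta=\zeta_1-\lambda\zeta_2$, we have $X+\delta\sqrt Y\le\operatorname{Re}\zeta+\delta|\zeta|$. The right side is convex in $\zeta$, so the claim follows.

Choose $\varepsilon>0$ with $\Theta':=\Theta(\delta)+\delta\sqrt\varepsilon<1+\delta$. Let $(X_*,Y_*)$ maximize $X+\delta\sqrt{Y+\varepsilon}$ on $\Sigma$, and put $k=\sqrt{Y_*+\varepsilon}/\delta$. The first-order optimality condition on the convex set $\Sigma$ gives
$$X+\frac Y{2k}\le X_*+\frac{Y_*}{2k}\le\Theta'-\frac{\delta^2k}2,\quad\forall(X,Y)\in\Sigma.$$
Hence
$$\|t+k\xi\|^2=Y+2kX+k^2\le2k\Theta'+(1-\delta^2)k^2=:R^2,$$
and (2.12) holds. For $x\ne y$, take $\xi=(x-y)/\|x-y\|$ and $t_i=(T_ix-T_iy)/\|x-y\|$. This shows that $T+kI$ is $R$-Lipschitz.

**Step 2.** We construct a function that decreases along the unperturbed iteration.

Move an arbitrary point of $\Omega$ to the origin and use the notation of Lemma 1.4. In this proof, put
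$$q=v+kx,\qquad e=z-\frac qM,\qquad d=x-\delta Sx-hz,$$
$$V(x)=\frac k{2h}\|x\|^2+\frac12\|v\|^2-\psi-\frac1{2M}\|q\|^2.$$
The function $q$ is $R$-Lipschitz and vanishes at $0$. By (1.7) and (2.12),
$$\frac{k\delta^2}{2h}\|x\|^2\le V(x)\le K\|x\|^2.\tag{2.13}$$

We have $\|x-d-hz\|^2=\delta^2\|Sx\|^2\le\delta^2\|x\|^2$. Expanding and multiplying by $k/(2h)$ gives
$$-\frac kh\langle x,d\rangle+k\langle d,z\rangle\le-\frac{k(1+\delta)}2\|x\|^2-\frac k{2h}\|d\|^2+k\langle x,z\rangle-\frac{kh}2\|z\|^2.$$
The inequality $\langle b,z\rangle\ge0$ reads $k\langle x,z\rangle\le\langle q,z\rangle-\|z\|^2$. Therefore
$$-\frac kh\langle x,d\rangle+k\langle d,z\rangle\le-c_0\|x\|^2-\frac k{2h}\|d\|^2-\frac M2\|e\|^2,\tag{2.14}$$
where $c_0=\frac12\big(k(1+\delta)-R^2/M\big)>0$.

Let $\gamma\in(0,1)$ and $x'=x-\gamma d\in C$. Then $\Delta v=\Delta q+k\gamma d$, and (1.6) gives
$$\Delta\big(\tfrac12\|v\|^2-\psi\big)\le\langle z,\Delta v\rangle+\tfrac12\|\Delta v\|^2.$$
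It follows that
$$\Delta V\le\gamma\Big[-\frac kh\langle x,d\rangle+k\langle d,z\rangle\Big]+\frac{k\gamma^2}{2h}\|d\|^2+\langle e,\Delta q\rangle-\frac{\|\Delta q\|^2}{2M}+\frac12\|\Delta v\|^2.$$
Insert (2.14) and the estimates
$$\langle e,\Delta q\rangle\le\frac{\gamma M}2\|e\|^2+\frac{\|\Delta q\|^2}{2\gamma M},\qquad\|\Delta q\|^2\le k(1+\delta)M\gamma^2\|d\|^2,\qquad\|\Delta v\|\le(k+R)\gamma\|d\|.$$
The result is
$$\Delta V\le-\gamma c_0\|x\|^2-\frac\gamma2\Big[\frac{(1-\gamma)k\delta^2}h-\gamma(k+R)^2\Big]\|d\|^2.$$
Thus $V(x')\le V(x)-\gamma c_0\|x\|^2$ whenever
$$\gamma\le\gamma^*:=\frac{k\delta^2}{k\delta^2+h(k+R)^2}.$$

**Step 3.** We show that $x_n\to0$.

Put $x_n'=x_n-\gamma_nd(x_n)$ and $\varepsilon_n=\alpha_n+|\delta_n-\delta|$. Then $\|x_n'\|\le K\|x_n\|$ and $\|x_{n+1}-x_n'\|\le K\varepsilon_n(1+\|x_n\|)$. By (1.6) and the Lipschitz bounds,
$$V(x_{n+1})-V(x_n')\le K\varepsilon_n(1+\|x_n\|^2).$$
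Step 2 and (2.13) now give $V(x_{n+1})\le(1-c)V(x_n)+K\varepsilon_n$ for large $n$, with a fixed $c\in(0,1)$. Hence $x_n\to0$. Since the point moved to the origin was arbitrary, $\Omega$ is a single point. ∎

We do not claim that this $\gamma^*$ is optimal. The next theorem shows in what sense conditions (b), (c) and (2.11) are optimal. Call a problem with $\Omega\ne\emptyset$ *$\delta$-obstructed* if some $x\in C\setminus\Omega$ satisfies
$$x=\delta Sx+(1-\delta)P_CTx.$$
For such a problem, the choices $f\equiv x$, $x_1=x$ and $\delta_n\equiv\delta$ give $x_n=x\notin\Omega$ for all $n$, whatever $\alpha_n,\beta_n,\gamma_n$ are.

**Theorem 2.3.** *Fix $\delta\in(0,1)$.*

(i) *Let $\kappa\in[0,1)$ and $\beta\in(0,1)$, and take $\beta_n\equiv\beta$, $\delta_n\equiv\delta$. The conclusion of Theorem 2.1 holds for all $H,C,T,S,f,x_1$ as in that theorem, and for all $\alpha_n\in(0,1-\beta)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, if and only if*
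$$\kappa(1+\delta)\le1\quad\text{and}\quad(1-\beta)(1-\kappa\delta)<1-\kappa.$$

(ii) *Let positive constants $\eta_i,\rho_i,\mu_i,\lambda$ satisfy $m_1\le\mu_1$ and $|m_2|<\mu_2$. If (2.11) fails, there is a $\delta$-obstructed problem in $\mathbb R^2$ in which each $T_i$ is relaxed $(\eta_i,\rho_i)$-cocoercive and $\mu_i$-Lipschitz.*

(iii) *Let $T:H\to H$ be Lipschitz but not $\kappa$-strictly pseudocontractive for any $\kappa<1$. After a suitable constant vector is added to $T$, there are a compact convex set $C$ and a nonexpansive $S:C\to C$ that give a $\delta$-obstructed problem.*

*Proof.* Put $h=1-\delta$.

**Step 1.** Suppose that $T:H\to H$ satisfies $T0=0$ and that, for some $x\ne0$, the vector $t=Tx$ satisfies
$$t\ne x,\qquad\delta\|t\|\|x\|+\langle t,x\rangle\ge(1+\delta)\|x\|^2.\tag{2.15}$$
We construct $C$ and $S$ that give a $\delta$-obstructed problem.

Let $B=\{z:\|x-hz\|\le\delta\|x\|\}$. This ball contains $x$, and all its points have norm at least $\|x\|$. We first find $z\in B\setminus\{x\}$ with
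$$\langle t-z,z\rangle\ge0,\qquad\langle t-z,x-z\rangle\le0.\tag{2.16}$$
If $t=ax$ for a real $a$, then $a>1$ by (2.15), and $z=\min\{a,(1+\delta)/h\}x$ works.

Otherwise take $z=P_B(t/2)$, which is not a multiple of $x$. The inequality in (2.15) is equivalent to
$$\|t/2-x/h\|\le\|t\|/2+\delta\|x\|/h.$$
Hence $\|z-t/2\|\le\|t\|/2$, which is the first part of (2.16). The second part follows from
$$\langle t-z,x-z\rangle=2\langle t/2-z,x-z\rangle+\langle z,x-z\rangle,$$
since both terms on the right are nonpositive.

Now put
$$y=\frac{x-hz}\delta,\qquad C=\operatorname{conv}\{0,y,z\},\qquad S\xi=\min\Big\{1,\frac{\|\xi\|}{\|x\|}\Big\}y.$$
Since $\|y\|\le\|x\|$, the mapping $S:C\to C$ is nonexpansive. Also $0\in\Omega$. Since $y-z=(x-z)/\delta$, (2.16) gives $P_Ct=z$. Thus $x=\delta Sx+hP_CTx$ belongs to $C$, and $x\notin\Omega$ because $z\ne x$.

**Step 2.** We prove (i).

With $k=\kappa/(1-\kappa)$ and $D=1+kh$, the two conditions read $k\delta\le1$ and $(1-\beta)D<1$. They are sufficient by Theorem 2.1. For necessity, note that $T$ is $\kappa$-strictly pseudocontractive exactly when $T+kI$ is $(k+1)$-Lipschitz.

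Suppose that $k\delta>1$. On $\mathbb C=\mathbb R^2$, let $T$ be multiplication by $t=(k+1)e^{i\varphi}-k$. With $a=(k+1)(1-\cos\varphi)$,
$$\delta|t|+\operatorname{Re}t=\delta\sqrt{1+2ka}+1-a=1+\delta+(k\delta-1)a+O(a^2).$$
For small $\varphi>0$, Step 1 applies with $x=1$.

Suppose that $(1-\beta)D\ge1$. Take $H=C=\mathbb R$, $S=-I$ and $T=-(2k+1)I$, so that $\Omega=\{0\}$. Then
$$x_{n+1}=\alpha_nf(x_n)-(N-L\alpha_n)x_n,\qquad L=2D-1,\quad N=2(1-\beta)D-1\ge1.$$
If $N>1$, take $f\equiv0$, $x_1=1$ and $L\alpha_n\le N-1$. Then $|x_n|\ge1$ for all $n$.

If $N=1$, take $f\equiv1$. Let $\alpha_n=a/n$ for even $n$ and $\alpha_n=a/n^2$ for odd $n$, where $0<a<1-\beta$. The numbers $\xi_n=(-1)^{n-1}x_n$ satisfy
$$\xi_{n+1}-\xi_n=\alpha_n\big((-1)^n-L\xi_n\big).$$
If $\xi_n\to0$, the odd-indexed increments are summable and the even-indexed ones are eventually at least $a/(2n)$. Then $\xi_n\to\infty$, a contradiction.

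**Step 3.** We prove (ii).

Let $t=\zeta_1-\lambda\zeta_2$, with $\zeta_i\in\Gamma_i$, attain $\Theta(\delta)\ge1+\delta$. If $t=1$, then $\mu_1-\lambda m_2\ge1$. The nonreal point $\mu_1-\lambda\big(m_2+i\sqrt{\mu_2^2-m_2^2}\big)$ of $\Gamma_1-\lambda\Gamma_2$ would then give a larger value. So $t\ne1$.

Let $T_i$ be multiplication by $\zeta_i$ on $\mathbb C$. It is $\mu_i$-Lipschitz. It is relaxed $(\eta_i,\rho_i)$-cocoercive because $\operatorname{Re}\zeta_i\ge\rho_i-\eta_i|\zeta_i|^2$. Step 1 applies with $x=1$.

**Step 4.** We prove (iii).

Suppose that no such problem exists, and let $L$ be a Lipschitz constant of $A=I-T$. For $x\ne p$, put
$$\xi=\frac{x-p}{\|x-p\|},\qquad a=\frac{Ax-Ap}{\|x-p\|},\qquad\omega=\langle a,\xi\rangle.$$
Apply Step 1 to $T+p-Tp$, with $p$ as the origin. If $a\ne0$, the inequality in (2.15) must fail, so
$$1-\omega\le\|\xi-a\|<1+\omega/\delta.$$
Hence $0<\omega\le L$, and squaring the right inequality gives
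$$\|a\|^2\le\big(2+2/\delta+L/\delta^2\big)\omega.$$
This also holds when $a=0$. Thus $A$ is inverse-strongly monotone and $T$ is strictly pseudocontractive, a contradiction. ∎

**Remark 2.4.** The single choice $\gamma_n=\delta_n=(n+15)^{-1/4}$, $\alpha_n=(n+15)^{-1}$ satisfies (a)–(d) for every $\kappa\in[0,1)$. So $\kappa$ need not be known.

Condition (d) cannot be omitted when $0<k\le1$. Let $C$ be the closed upper half-plane of $\mathbb C$, and let
$$Tx=-\big(k+(k+1)i\big)x,\qquad Sx=i|x|,\qquad f\equiv0.$$
Consider a step with $(\alpha_n,\gamma_n,\delta_n)=(0,1,1)$, followed by a step with $(0,\frac1{k+1},0)$. Together they send $x$ to $|x|\big(1+\frac k{k+1}i\big)$. By positive homogeneity and compactness of the unit half-circle, the two steps still multiply norms by at least a fixed factor greater than $1$ for all nearby coefficients. Alternate two nearby pairs $(\gamma,\delta)$ satisfying (b) and (c), and take $\alpha_n=a/n$ with small $a>0$. Then (a)–(c) hold, but $\{x_n\}$ is unbounded for every $x_1\ne0$.

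We close by specializing to problem (1.2).

**Corollary 2.5.** *Let $T_1=I$ and $\delta_n\equiv\delta\in(0,1)$. Let $S$ and $f$ be as in Theorem 2.1, and assume that $\Omega=F(S)\cap VI(C,T_2)\ne\emptyset$. Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf\gamma_n>0$. Then (1.3) converges strongly to the solution of (2.1) in each of the following cases.*

(i) *$T_2$ is $\nu$-inverse-strongly monotone, and*
$$0<\lambda\le2\nu\Big(1+\frac1\delta\Big),\qquad\limsup\gamma_n<\frac1{\delta+(1-\delta)\max\{1,\lambda/(2\nu)\}}.$$

(ii) *$T_2$ is relaxed $(\eta,\rho)$-cocoercive and $\mu$-Lipschitz, $m=\rho-\eta\mu^2\in(0,\mu)$, and*
$$\lambda(\delta^2\mu^2-m^2)<2m\delta(1+\delta),\qquad\limsup\gamma_n<\gamma^*,$$
*where $\gamma^*$ is given by Theorem 2.2. In particular, every $\lambda>0$ is allowed when $\delta\le m/\mu$.*

*In either case, if the condition on $\lambda$ fails, there is a $\delta$-obstructed problem in $\mathbb R^2$ with the given constants.*

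*Proof.* For (i), apply Theorem 2.1 with $k=\max\{0,\lambda/(2\nu)-1\}$. If $\lambda>2\nu(1+1/\delta)$, use the planar example in Step 2 of Theorem 2.3 with $T_2=(I-T)/\lambda$.

For (ii), the identity is relaxed $(1,2)$-cocoercive and $1$-Lipschitz, so we may take $\Gamma_1=\{1\}$. Then
$$\Theta(\delta)=\delta\sqrt{1-2\lambda m+\lambda^2\mu^2}+1-\lambda m,$$
and (2.11) is equivalent to the stated condition on $\lambda$. Theorems 2.2 and 2.3(ii) apply. ∎

For comparison, [2, Corollary 2.2] requires $\lambda<2m/\mu^2$.

## REFERENCES

[1] S. Saeidi, Comments on relaxed $(\gamma,r)$-cocoercive mappings, arXiv:0909.4291.

[2] Y. Qing, Some results on nonexpansive and relaxed cocoercive mappings, J. Nonlinear Funct. Anal. 2013 (2013), Article ID 5.

[3] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46–55.

[4] W. Takahashi, M. Toyoda, Weak convergence theorems for nonexpansive mappings and monotone mappings, J. Optim. Theory Appl. 118 (2003), 417–428.

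[5] H. Iiduka, W. Takahashi, Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings, Nonlinear Anal. 61 (2005), 341–350.

[6] R. May, Viscosity approximation method for a variational problem, arXiv:2209.10202.

[7] P. Giselsson, Nonlinear forward-backward splitting with projection correction, SIAM J. Optim. 31 (2021), 2199–2226.

[8] S. Bartz, M.N. Dao, H.M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, J. Global Optim. 82 (2022), 351–373; arXiv:1910.14185.

[9] F.J. Aragón-Artacho, D. Torregrosa-Belén, A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes, Set-Valued Var. Anal. 30 (2022), 1011–1029.

[10] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, Math. Program. 53 (1992), 99–110.

[11] Y.S. Xia, Further results on global convergence and stability of globally projected dynamical systems, J. Optim. Theory Appl. 122 (2004), 627–649.

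[12] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968), 89–108.

[13] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016), 57–95.

[14] E.K. Ryu, R. Hannah, W. Yin, Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry, Math. Program. 194 (2022), 569–619.

[15] F.E. Browder, Nonlinear operators and nonlinear equations of evolution in Banach spaces, Proc. Sympos. Pure Math. 18, Part 2, Amer. Math. Soc., 1976.

[16] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240–256.
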